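\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}
\begin{center}
{\Large Phase Transitions in Chance-constrained Black-box Optimization:\\ Sharp Rates for an Uncontrollable Environment at Every Gaussian Noise Level}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A chance constraint requires a black-box function to exceed a threshold with a prescribed probability over an environmental variable. We study how many trials are needed to optimize under such a constraint, or its distributionally robust version, when the environment is observed but cannot be chosen. For functions of H\"older smoothness $s>1$ with a regular failure boundary and a known environmental distribution, we determine this number up to logarithmic factors. The result covers every design dimension, every environmental dimension $d\ge2$, and Gaussian noise of every size $\sigma=\xi^a$, $0\le a\le\infty$, where $\xi$ is the accuracy. The exponent has a sequence of phase transitions whose number is unbounded as $s$ grows. In high dimension it is also discontinuous in $a$: it grows linearly with $d$ if $a<1/s$, and it is bounded in $d$ if $a\ge1/s$. For an unknown density with no smoothness and $a<1$, we show that estimating the whole function and plugging it in is optimal.
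\end{abstract}

\section{Introduction}
Consider two expensive black-box functions $f(x,w)$ and $g(x,w)$ of a design variable $x$ and a random environmental variable $w$. The chance-constrained (CC) problem is
\begin{equation}
\max_x\ \E_w[f(x,w)]\quad\text{subject to}\quad \Theta(x)\equiv\mathbb P_w(g(x,w)>h)>\alpha. \label{eq:cc}
\end{equation}
In a distributionally robust CC (DRCC) problem, the constraint must hold for every distribution near a reference distribution. Inatsu et al.\ \cite{inatsu22} gave a Bayesian optimization (BO) method for this problem and proved that it stops with an accurate solution. They treated both the \emph{simulator} setting, where the user chooses $w$ in each trial, and the \emph{uncontrollable} setting, where nature draws it.

Their analysis leaves open how many trials are necessary. Their method bounds $\Theta(x)$ by summing pointwise intervals for $g(x,w)$, so errors at different $w$ cannot cancel. One may hope to estimate the single number $\Theta(x)$ much faster than the function $g$. With a simulator this can be done by repeating trials at the same $w$. In the uncontrollable setting with continuous $w$, no environment occurs twice. The noise must then be removed either by pooling nearby trials, which suffers from the dimension of $w$, or by deconvolution, which suffers from the size of the noise. We find the optimal combination of these two operations and prove that no adaptive algorithm improves on it.

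\subsection{Related Work}
BO with environmental variables has been studied for CC problems \cite{amri}, distributionally robust objectives \cite{kirschner} and general robustness measures \cite{inatsu25}. The guarantees in \cite{inatsu22,kirschner,inatsu25} are upper bounds in terms of the information gain for the whole function of $(x,w)$.

For a single design, the simulator setting is known as nested simulation. There, adaptive multilevel Monte Carlo attains accuracy $\xi$ at cost $O(\xi^{-2}\log^2\xi)$ in any dimension \cite{giles}. Smoothness in $w$ is exploited in \cite{wang}. For a single design in the uncontrollable setting, the closest work is by Chen and Gao \cite{chen}. At a fixed noise level, they prove the lower bound $n^{-s/(2s+1)}$ for integrals over an upper level set of a regression function, and attain it when the function is sufficiently smooth. Related surface integrals are treated in \cite{qiao}. These results do not identify the rate at low smoothness or its dependence on the noise level.

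We use several ideas from functional estimation. An elbow in the rate for quadratic functionals goes back to \cite{bickel}. Unbiased estimation of Taylor terms, with truncation across scales, is developed in \cite{kerk,nemirovski,robins}. Rates equal to a power of the nonparametric rate occur for smooth functionals \cite{nemirovski,kolt}. Unbiased estimation under Gaussian noise and moment-matching lower bounds are used in \cite{lns,cai}, and deconvolution kernels in \cite{stefanski}. The reduction of a robust chance constraint to an ordinary one is known \cite{jiang}.

\subsection{Contribution}
\begin{itemize}
\item We determine the sample complexity in the uncontrollable setting with a known distribution, up to logarithms, from constant noise down to no noise (Theorem \ref{thm:main}). The lower bounds allow adaptive choice of designs.
\item We show that Taylor terms of every order can determine the exponent, and that the exponent can jump at $\sigma=\xi^{1/s}$. We also find exactly when the rate of \cite{chen} is attainable, up to logarithms, in our model (Corollary \ref{cor}).
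\item We show that plug-in estimation is optimal if the environmental density is unknown and may be rough, for $\sigma=\xi^a$ with $a<1$ (Theorem \ref{thm:rough}).
\end{itemize}

\section{Preliminary}
Let $\X=[0,1]^m$ with $m\ge0$, let $\Omega=[0,1]^d$ with $d\ge2$, and put
\[
\Z=\X\times\Omega,\qquad D=m+d,\qquad q=m+1 .
\]
The case $m=0$ is that of a single design. We shift $g$ so that $h=0$. For $s>1$, let $C^s$ be the space of functions with $\lceil s\rceil-1$ bounded derivatives, the highest of which are H\"older of order $s-\lceil s\rceil+1$. We assume that $\|f\|_{C^s},\|g\|_{C^s}\le B$ and
\begin{equation}
\sum_{i=1}^d w_i(1-w_i)\{\partial_{w_i}g(x,w)\}^2\ge\beta\quad\text{whenever }|g(x,w)|\le\beta. \label{eq:reg}
\end{equation}
Thus the failure boundary is a regular surface that meets the faces of $\Omega$ transversally. This worst-case model on a continuous domain replaces the Gaussian process prior on a finite domain used in \cite{inatsu22}.

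In trial $t$, an algorithm chooses $x_t$ from past data. It then observes an independent draw $w_t$ from a density $p^\dagger$, and the values $y_t^{(f)}$ and $y_t^{(g)}$ of $f$ and $g$ at $z_t=(x_t,w_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. The level $\sigma$ is known. For a target accuracy $\xi$, we write $\sigma=\xi^a$ with $a\in[0,\infty]$, where $a=\infty$ means $\sigma=0$. We consider two cases.
\begin{description}
\item[Known distribution:] $p^\dagger$ is uniform and is also the reference distribution. For a radius $\epsilon_0\ge0$ with $\alpha'\equiv\alpha+\epsilon_0/2<1$, let
\[
G(x)=\inf_{p:\ \|p-p^\dagger\|_1\le\epsilon_0}\int\one[g(x,w)>0]\,p(w)\,dw ,
\]
where $p$ ranges over probability densities.
\item[Unknown distribution:] $p^\dagger$ is any density with values in $[1/2,3/2]$. The problem is \eqref{eq:cc} under $p^\dagger$, so $G=\Theta$ and $\alpha'=\alpha$.
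\end{description}
In both cases $\alpha\in(0,1)$, the constraint is $G(x)>\alpha$, and the objective is $F(x)=\int f(x,w)p^\dagger(w)dw$. Unlike \cite{inatsu22}, we make only the constraint robust, since the worst-case mean over an $L^1$ ball involves a separate global minimization over $w$.

In the first case, $G=\max\{\Theta-\epsilon_0/2,0\}$ if $\Theta<1$, and $G=1$ otherwise. Hence, in both cases and for $0\le\xi<\alpha$,
\begin{equation}
G(x)>\alpha-\xi\iff\Theta(x)>\alpha'-\xi. \label{eq:reduce}
\end{equation}

Throughout, $\xi$ is sufficiently small and $L=\lceil\log(1/\xi)\rceil$. Positive constants $c,C$ depend only on the fixed parameters of the problem and may change between occurrences. We ignore the rounding of sample sizes.

\section{Proposed Method}\label{sec:method}
The method draws every $x_t$ uniformly and estimates $F$ and $\Theta$ on a grid. We describe it for the known distribution. It uses a batch size $n$, a pilot scale $\rho$ and a smoothing scale $\epsilon$. These are set below in terms of the exponent $\gamma$ of Theorem \ref{thm:main}.

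\subsection{Pilot Estimate and Smoothing}
Use $CL\rho^{-D}(1+\sigma^2\rho^{-2s})$ trials to fit least-squares polynomials of degree $\lceil s\rceil-1$ on a partition of $\Z$ into cubes of side $1/\lceil1/\rho\rceil$. Call the fits $\tilde f$ and $\tilde g$. All later batches are independent of these trials.

Let $\kappa$, supported on $[0,1]$, be a polynomial times $\exp\{-1/(t(1-t))\}$, with $\int\kappa=1$ and $\int t^i\kappa(t)dt=0$ for $1\le i\le s$. It satisfies the standard bound $\|\kappa^{(k)}\|_\infty\le C^{k+1}(k!)^2$. For $x^0\in\X$, let $\chi(x)=\prod_i\epsilon^{-1}\kappa(\pm(x_i-x^0_i)/\epsilon)$, with signs chosen so that the support lies in $\X$. From one batch we compute
\[
\hat F(x^0)=\int_\Z\chi\tilde f+\frac1n\sum_t\chi(x_t)\{y^{(f)}_t-\tilde f(z_t)\}.
\]

\subsection{Estimator for Small Noise}
Suppose $a\ge1/s$. Set $n=L\xi^{-\gamma}$, $\rho=\max\{\sigma^{1/s},n^{-1/D}\}$, and $\epsilon=c\xi^{1/s}$ with $c$ small. Let $\kappa_0$ be a real even Schwartz function whose Fourier transform has compact support and equals one near zero. Obtain $\tilde\kappa$ by multiplying this transform by $\exp\{\sigma^2\omega^2/(2\epsilon^2)\}$. With $\tilde H(t)=\int_{-\infty}^{t/\epsilon}\tilde\kappa$, define
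\begin{equation}
\hat\Theta(x^0)=\int_\Z\chi\tilde H(\tilde g)+\frac1n\sum_t\chi(x_t)\{\tilde H(y_t^{(g)})-\tilde H(\tilde g(z_t))\}. \label{eq:small}
\end{equation}

\subsection{Estimator for Large Noise}
Suppose $a<1/s$. Take a large constant $A$ and then a larger constant $A'$. Set $\epsilon^s=\xi L^{-A}$. Let $\rho$ be the largest number of the form $2^i\epsilon$ such that
\[
n\equiv\sigma^2\rho^{-(2s+D)}\ge\xi^{-\gamma}L^{A'} .
\]
The \emph{scales} are $\epsilon,2\epsilon,\dots,\rho$. Let $\ell$ be the smallest scale with $n\ell^D\ge1$. Above $\ell$ we pool nearby trials. Below $\ell$ we use the moments of individual observations.

\paragraph{Smoothing operators.}
Embed $\Z$ in the torus $\T=(\mathbb R/3\mathbb Z)^D$. Let $\mathcal E$ extend functions from $\Z$ to $\T$ by higher-order reflection in each coordinate and a cutoff, so that it is bounded on $L^2$, $L^\infty$ and $C^s$. Let $\K_r$ be the kernel on $\T$ with Fourier multiplier $\widehat\K(r\omega)$. Here $\widehat\K$ is smooth and even, equals one for $|\omega|\le1$, and vanishes for $|\omega|\ge2$. Put $P_ru=\K_r*\mathcal Eu$. We apply $P_r$ to measures through its integral kernel.

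\paragraph{Taylor expansion.}
Define
\[
\hat g=P_\rho\tilde g,\qquad\Delta=g-\hat g,\qquad H(t)=\int_{-\infty}^{t/\epsilon}\kappa,\qquad a_k=\one_\Z\,\chi H^{(k)}(\hat g).
\]
The expansion of $\int_\Z\chi H(g)$ around $\hat g$ has terms $\int a_k\Delta^k/k!$. With $\Phi_l=(\Delta-P_\ell\Delta)^l$, we have on $\Z$
\begin{equation}
\Delta^k=(P_\ell\Delta)^k+\sum_{l=1}^k\binom kl\Phi_l\,(P_\ell\Delta)^{k-l}. \label{eq:expand}
\end{equation}
Let $\Delta_\rho=P_\rho\Delta$, and $\Delta_r=(P_r-P_{2r})\Delta$ for scales $\ell\le r<\rho$. Let $\Phi_{l,\ell}=P_\ell\Phi_l$, and $\Phi_{l,R}=(P_R-P_{2R})\Phi_l$ for scales $R<\ell$. In \eqref{eq:expand}, substitute $P_\ell\Delta=\sum_r\Delta_r$ and replace $\Phi_l$ by $P_\epsilon\Phi_l=\sum_R\Phi_{l,R}$. This gives at most $(CL)^k$ \emph{blocks}, counted with multiplicity, of the forms
\[
\Xi=\Delta_R\Delta_{r_2}\cdots\Delta_{r_k}\qquad\text{or}\qquad\Xi=\Phi_{l,R}\Delta_{r_{l+1}}\cdots\Delta_{r_k}.
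\]
In the first form $R$ denotes the smallest scale. In the second we set $r_2=\dots=r_l=\ell$. In both forms, $r_i\ge\max\{R,\ell\}$ for $2\le i\le k$.

\paragraph{Unbiased estimates.}
One batch gives the measure $\hat\Delta=n^{-1}\sum_t\{y_t^{(g)}-\hat g(z_t)\}\delta_{z_t}$, whose mean is $\Delta(z)dz$. The Hermite polynomials satisfy $\E[\sigma^i\mathrm{He}_i(Y/\sigma)]=\mu^i$ for $Y\sim\mathcal N(\mu,\sigma^2)$. Given independent copies $\hat\Delta^{(1)},\dots,\hat\Delta^{(l)}$ and one more batch, the measure
\[
\hat\Phi_l=\frac1n\sum_t\delta_{z_t}\sum_{i=0}^l\binom li(-1)^i\sigma^{l-i}\,\mathrm{He}_{l-i}\Big(\frac{y_t^{(g)}-\hat g(z_t)}{\sigma}\Big)\prod_{i'=1}^iP_\ell\hat\Delta^{(i')}(z_t)
\]
therefore has mean $\Phi_l(z)dz$. Substituting these measures into a block, with separate batches for separate factors, gives an unbiased estimate $\hat\Xi$. It uses at most $k+1$ batches.

\paragraph{Selection of blocks.}
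Let $J=\lceil s^2/(s-1)\rceil$ and $j=\min\{k-1,J\}$. A block is \emph{kept} if
\[
\mathsf b\equiv R^{s-j}\epsilon^{-(k-1-j)}\prod_{i=2}^kr_i^s\ >\ \theta_k\equiv\epsilon^s(\rho^s/\epsilon)^{k-1-j}.
\]
The estimator is
\begin{equation}
\hat\Theta(x^0)=\int_\Z\chi H(\hat g)+\sum_{k=1}^{2L}\frac1{k!}\sum_{\text{kept blocks of order }k}\int a_k\hat\Xi. \label{eq:large}
\end{equation}

\subsection{Decision Rule}\label{sec:rule}
On a grid of mesh $c\xi$ in $\X$, replace $\hat F$ and $\hat\Theta$ by the medians of $CL$ repetitions that share the pilot. The same batches serve all grid points. If no grid point has $\hat\Theta>\alpha'-\xi/2$, report that there is no solution. Otherwise, return the maximizer of $\hat F$ among such points.

\section{Theoretical Analysis}
We measure accuracy as in \cite{inatsu22}.

\begin{definition}
The report that there is no solution is \emph{correct} if $G\le\alpha$ on $\X$. An output $\hat x$ is \emph{correct} if $G(\hat x)>\alpha-\xi$ and $F(\hat x)>F(x)-\xi$ for every $x$ with $G(x)>\alpha$. For fixed $\delta\in(0,1/3]$, let $T^*(\xi)$ be the smallest number of trials with which some algorithm is correct with probability at least $1-\delta$ on every instance.
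\end{definition}

Define
\begin{gather*}
\gamma_0=\frac{2s+q}{s}-2a,\qquad\gamma_\infty=\frac{2s+D}{s^2}-2a,\qquad
\gamma_*=\frac Ds\min\Big\{\frac{2s+m}{s+D},\ \frac{2s+q}{2s+D}\Big\},
\end{gather*}
and, for integers $1\le j<s$,
\[
\gamma_j=\min\Big\{\frac{2s+q+j(2s+D)}{(j+1)\{s+j(s-1)\}}-2a,\ \ \frac{D\{2s+q-2a(j+1)(s-j)\}}{D(s-j)+sj(q+2j)}\Big\}.
\]
The upper bounds below hold for all $B,\beta>0$. The lower bounds hold when $B$ is large enough and $\beta$ is small enough, depending only on $s,m,d,\alpha'$. They hold even if $f\equiv0$.

\begin{theorem}\label{thm:main}
For the known distribution, $L^{-C}\xi^{-\gamma}\le T^*(\xi)\le L^C\xi^{-\gamma}$, where
\[
\gamma=\gamma(a)=\begin{cases}\max\{\gamma_0,\ \gamma_\infty,\ \max_{1\le j<s}\gamma_j\}&\text{if }0\le a<1/s,\\ \max\{\gamma_0,\ \gamma_*\}&\text{if }1/s\le a\le\infty.\end{cases}
\]
The upper bound is attained by the method of Section \ref{sec:method}.
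\end{theorem}

The exponents $\gamma_j$ come from one family of hard instances. The failure boundary is displaced by about $r^s$ on patches of width $r$. A ripple of height $R^s$ and thickness $R$ is added to $g$, and is correlated with the displacement only at order $j$. This changes $\Theta$ by about $R^s(r^s/R)^j$. We call $(R,r)$ a \emph{critical pair} of order $j\ge1$ for $\xi$ if
\[
R^s(r^s/R)^j=\xi,\qquad r^s\le R\le r<1 .
\]
The correlation becomes detectable at the number of trials $T=T_j(R,r)$ that solves
\begin{equation}
\frac{TR^{2s+q}}{\sigma^2}\Big\{\frac{r^{2s}}{\sigma^2}\max(1,Tr^D)\Big\}^j=1. \label{eq:critical}
\end{equation}
The two entries of the maximum correspond to using one observation and to pooling a patch.

The next corollary describes the phase transitions. For $m=0$, the proof of Theorem \ref{thm:main} also shows that $\xi^{-\gamma}$ is, up to logarithms, the number of trials needed to estimate $\Theta$ within $\xi$.

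\begin{corollary}\label{cor}
(i) If $a\ge1/s$, then $\gamma<2+m/s$ for every $d$. If $a<1/s$, then $\gamma>D/s^2$. The function $\gamma(a)$ is discontinuous at $1/s$ whenever $D>s(2s+m-1)$.

(ii) Let $m=a=0$. For every $j\ge1$, there are $s$ and $d$ for which $\gamma_j$ alone attains the maximum.

(iii) Let $m=a=0$. Then $\gamma=2+1/s$, which corresponds to the rate $n^{-s/(2s+1)}$, if and only if $d\le\min\{2s^2-s,\ 4s-1-2/s\}$.
\end{corollary}

Theorem 4.4 of \cite{inatsu22} concerns the CC problem under an unknown distribution. For that problem the answer is different.

\begin{theorem}\label{thm:rough}
For the unknown distribution and $0\le a<1$, we have $L^{-C}\xi^{-\tilde\gamma}\le T^*(\xi)\le L^C\xi^{-\tilde\gamma}$, where $\tilde\gamma=\max\{2,\ 2+D/s-2a\}$. The upper bound is attained by plugging in $\tilde f$, $\tilde g$ and the empirical distribution of $w$.
\end{theorem}

Table \ref{tab} illustrates the two theorems.
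\begin{table}[htb]
\centering
\caption{Exponents of $1/\xi$ for $s=2$ and $m=1$, rounded to two decimals.}\label{tab}
\begin{tabular}{c||cccc|c}\hline
&\multicolumn{4}{c|}{Known distribution}&Unknown distribution\\
$d$&$a=0$&$a\uparrow1/2$&$a=1/2$&$a=\infty$&$a=0$\\\hline
2&3&2&2&1.29&3.5\\
10&3.75&2.75&2.12&2.12&7.5\\
40&11.25&10.25&2.38&2.38&22.5\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined, up to logarithms, the number of trials needed to optimize under a chance constraint when the environment cannot be controlled. With a known distribution, the exponent is unbounded in the environmental dimension exactly when $a<1/s$. Our constants depend on the dimension, and the estimator is designed to save trials and is not computationally efficient. Adaptation to unknown $s$ and $\sigma$, and failure boundaries with critical points, are not covered.

\appendix
\section*{Appendix}
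\section{Proofs}
\subsection{Auxiliary Lemmas}
Let $\Theta(x,t)$ be the volume of $\{w\in\Omega:g(x,w)>t\}$.

\begin{lemma}\label{lem:geo}
(i) For all $x$, all $t>0$ and every ball of radius $R$, the set of $w\in\Omega$ in the ball with $|g(x,w)|\le t$ has volume at most $CtR^{d-1}$.

(ii) The $C^s$ norm of $\Theta(x,t)$ on $\X\times[-\beta/2,\beta/2]$ is at most $C$.
\end{lemma}
\begin{proof}
At a point with $|g|\le\beta$, condition \eqref{eq:reg} gives an index $i$ with $w_i\in[c,1-c]$ and $|\partial_{w_i}g|\ge c$. Since $\nabla g$ is uniformly H\"older, these bounds persist, with $c$ halved, on a neighborhood of fixed radius $c_1$. Integrating along coordinate $i$ proves (i) for $t\le\beta$ and $R\le c_1/2$. Larger $R$ follows by covering $\Omega$, and $t>\beta$ is trivial.

For (ii), take a smooth partition of unity on $\Omega$ subordinate to cubes of side $c_2\ll c_1$, and restrict $(x,t)$ to a ball of radius $c_2$. A cube on which $g-t$ never vanishes contributes a constant. Near any other cube, the implicit function theorem gives the zero set as a graph $w_i=\omega(x,t,w_{-i})$ with $\|\omega\|_{C^s}\le C$. That cube contributes a constant plus $\pm\int\Pi(w_{-i},\omega)dw_{-i}$, where $\Pi$ is an antiderivative in $w_i$ of its cutoff. This has bounded $C^s$ norm.
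\end{proof}

\begin{lemma}\label{lem:pilot}
If $\xi^C\le\rho\le1$ and $1/2\le p^\dagger\le3/2$, then $\|\tilde f-f\|_\infty+\|\tilde g-g\|_\infty\le C\rho^s$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
By the Chernoff and Hoeffding bounds, with probability $1-o(1)$ every cube receives $n'\ge L(1+\sigma^2\rho^{-2s})$ points and has a rescaled empirical Gram matrix with eigenvalues at least $c$. The Taylor remainder then contributes at most $C\rho^s$ to each fit. By a Gaussian union bound, the noise contributes at most $C\sigma\sqrt{L/n'}\le C\rho^s$.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $a<1/s$. The maximum of $\xi^{-\gamma_0}$, $\xi^{-\gamma_\infty}$ and $T_j(R,r)$, over all $j\ge1$ and all critical pairs, is $\xi^{-\gamma}$. It is unchanged if only $j<s$ is allowed.
\end{lemma}
\begin{proof}
The critical pairs are $R=\xi^t$ and $r=\xi^{\{1+(j-s)t\}/(sj)}$, for $t_j\le t\le1/s$, where $t_j=1/\{s+j(s-1)\}$. Solving \eqref{eq:critical} gives $T_j=\xi^{-\min\{\mathsf A(t),\mathsf B(t)\}}$ with
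\[
\mathsf A(t)=2+(q+2j)t-2(j+1)a,\qquad\mathsf B(t)=\frac{\mathsf A(t)+D\{1+(j-s)t\}/s}{j+1}.
\]
Note that $\mathsf B(1/s)=(\gamma_0+j\gamma_\infty)/(j+1)\le\max\{\gamma_0,\gamma_\infty\}$. For $j<s$, the two entries defining $\gamma_j$ are $\mathsf B(t_j)$ and the value at the point $t^*$ where the two lines cross.

Let $\mu_j$ be the maximum of $\min\{\mathsf A,\mathsf B\}$ on $[t_j,1/s]$. If $\mathsf B$ is nondecreasing, as it is for $j\ge s$, then $\mu_j$ and $\mathsf B(t_j)$ are at most $\mathsf B(1/s)$. Order $j$ then affects neither maximum. If $\mathsf B$ is decreasing, then, since $\mathsf A$ is increasing,
\[
\max_{t\ge t_j}\min\{\mathsf A(t),\mathsf B(t)\}=\mathsf B(\max\{t_j,t^*\})=\gamma_j .
\]
This equals $\mu_j$ if $t^*\le1/s$. Otherwise both are at most $\mathsf B(1/s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}
We condition on the event of Lemma \ref{lem:pilot}. It suffices to show that $\hat F(x^0)$ and $\hat\Theta(x^0)$ have root mean squared error at most $\xi/16$. Indeed, all the medians are then within $\xi/8$ of their targets with probability $1-o(1)$. Since $F$ and $\Theta$ are Lipschitz, they change by at most $\xi/8$ between a design and its nearest grid point. By \eqref{eq:reduce}, the decision rule is then correct.

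\paragraph{Small noise.}
The pilot uses at most $CLn$ trials, so the total is at most $L^C\xi^{-\gamma}$. By construction, $\E[\tilde H(y^{(g)})\mid z]=\int_{-\infty}^{g(z)/\epsilon}\kappa_0$. The mean of \eqref{eq:small} is therefore
\begin{equation}
\iint\chi(x)\epsilon^{-1}\kappa_0(t/\epsilon)\Theta(x,t)\,dt\,dx=\Theta(x^0)+O(\epsilon^s), \label{eq:bias}
\end{equation}
by Lemma \ref{lem:geo}(ii) and the vanishing moments. We fix the constant in $\epsilon=c\xi^{1/s}$ so that this bias, and the $O(\epsilon^s)$ bias of $\hat F$, are at most $\xi/32$.

Since $\sigma/\epsilon$ is bounded, $\tilde\kappa$ is uniformly Schwartz. Hence, for $|e|\le\tau$ and $\tau'=\max\{\tau,\epsilon\}$,
\[
|\tilde H(t+e)-\tilde H(t)|\le C(\tau/\tau')(1+|t|/\tau')^{-1}.
\]
At $t=g(x,w)$, the square of the right side integrates over $w$ to at most $C\min\{\tau,\tau^2/\epsilon\}$, by Lemma \ref{lem:geo}(i). Apply this to the noise and to $\tilde g-g$. Since $\sigma\le\rho^s$,
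\[
\operatorname{Var}\hat\Theta(x^0)\le Cn^{-1}\epsilon^{-m}\min\{\rho^s,\rho^{2s}/\epsilon\}\le C\xi^2/L.
\]
The last step uses $\gamma\ge\gamma_0$ if $\rho^s=\sigma$, and $\gamma\ge\gamma_*$ if $\rho=n^{-1/D}$. The variance of $\hat F$ is at most $Cn^{-1}\epsilon^{-m}\rho^{2s}$, which obeys the same bound.

\paragraph{Large noise: parameters.}
Constants $C$ in the error bounds below do not depend on $A$, $A'$ or $k$. For $A'$ large enough, $\gamma\ge\gamma_\infty$ and $\gamma\ge\gamma_0$ give the first two of the inequalities
\begin{equation}
\rho^s\le L^{-A}\epsilon,\qquad\sigma(n\epsilon^q)^{-1/2}\le\epsilon^s,\qquad n\ge T_j(R,r). \label{eq:par}
\end{equation}
The third holds for all $j\le J$ and all critical pairs for the accuracy $\epsilon^s$. To see this, apply Lemma \ref{lem:lp} with accuracy $\epsilon^s$ and noise level $\epsilon^{sa}$. Raising the noise level to $\sigma$ multiplies $T_j$ by at most $L^{2Aa(J+1)}$.

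Since $d\ge2$ and $s>1$, we have $\gamma<2+D/s-2a$, and so $\epsilon\le\rho$. Also $\rho^s\le\epsilon\le\sigma$. Thus $n\rho^D\ge1$, the scale $\ell$ exists, and the total number of trials is at most $CL^2n$. The estimate $\hat F$ has bias $O(\epsilon^s)$ and variance at most $C\sigma^2/(n\epsilon^m)\le C\epsilon^{2s}$, as required.

Put $\sigma_r=\sigma(nr^D)^{-1/2}$. Then
\begin{equation}
r^s\le\sigma_r\ \ (r\le\rho),\qquad\sigma_\ell\le\sigma,\qquad\sigma\le C\sigma_\ell\ \text{ if }\ell>\epsilon. \label{eq:sig}
\end{equation}

We use the following standard properties of $P_r$. It is uniformly bounded on $L^2$, $L^\infty$ and $C^s$. Its kernel satisfies $\|P_r(z,\cdot)\|_2\le Cr^{-D/2}$. Also $\|P_ru-\mathcal Eu\|_\infty\le Cr^s\|u\|_{C^s}$. Write $\hat g=P_\rho g+P_\rho(\tilde g-g)$ and use Bernstein's inequality for trigonometric polynomials. This gives
\[
\|\Delta\|_\infty\le C\rho^s,\qquad\|\Delta\|_{C^s}\le C,\qquad\|\nabla^i\hat g\|_\infty\le C\rho^{1-i}\quad(1\le i\le J+1),
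\]
and $\|\nabla\Delta\|_\infty=o(1)$ by interpolation. The product inequality $\|uv\|_{C^s}\le C(\|u\|_{C^s}\|v\|_\infty+\|u\|_\infty\|v\|_{C^s})$ gives $\|\Phi_l\|_{C^s}\le C^l\ell^{s(l-1)}$, and clearly $\|\Phi_l\|_\infty\le C^l\ell^{sl}$. Therefore
\begin{equation}
\|\Delta_r\|_\infty\le Cr^s,\qquad\|\Phi_{l,R}\|_\infty\le C^lR^s\ell^{s(l-1)},\qquad\|\Phi_l-P_\epsilon\Phi_l\|_\infty\le C^l\epsilon^s\ell^{s(l-1)}, \label{eq:sup}
\end{equation}
where the first two norms are on $\T$ and the last is on $\Z$.

\paragraph{Large noise: deterministic errors.}
As in \eqref{eq:bias}, $\int_\Z\chi H(g)=\Theta(x^0)+O(\epsilon^s)$. For $1\le k\le2L+1$ we have $\|H^{(k)}\|_\infty\le L^{Ck}\epsilon^{-k}$. The Taylor remainder after order $2L$ is thus at most $(L^C\rho^s/\epsilon)^{2L+1}\le\epsilon^s$ for large $A$.

Let $\mu=\one_\Z|\chi|\epsilon^{-1}\one[|g|\le2\epsilon]$. By Lemma \ref{lem:geo}(i), $\mu$ has integral at most $Ct^{d-1}$ over any ball of radius $t$, and $\|\mu\|_1\le C$. Moreover,
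\begin{equation}
|a_k|\le L^{Ck}\epsilon^{-(k-1)}\mu. \label{eq:ak}
\end{equation}
By \eqref{eq:sup}, replacing $\Phi_l$ by $P_\epsilon\Phi_l$ in \eqref{eq:expand} changes $\int a_k\Delta^k$ by at most $L^{Ck}\epsilon^s(\rho^s/\epsilon)^{k-1}\le L^{Ck}\theta_k$.

\paragraph{Large noise: size of a block.}
Fix a block, and let $j=\min\{k-1,J\}$ and $R'=R/(2k)$. Both $\Xi$ and $\hat\Xi$ have frequencies at most $1/R'$. We may therefore replace $a_k$ by $\bar a=\K_{R'}*a_k$ in their integrals. We claim that
\begin{equation}
\|\bar a\|_1\le L^{Ck}R^{-j}\epsilon^{-(k-1-j)},\qquad\|\bar a\|_2\le L^{Ck}R^{-j-q/2}\epsilon^{-(k-1-j)}. \label{eq:abar}
\end{equation}
On $\{|g|<\beta\}$, define the vector field
\[
V_i=\frac{w_i(1-w_i)\partial_{w_i}\hat g}{\sum_{i'}w_{i'}(1-w_{i'})(\partial_{w_{i'}}\hat g)^2}.
\]
Its denominator is at least $\beta/2$. It is tangent to the faces of $\Omega$, and it satisfies $V\cdot\nabla_w\hat g=1$ and $|\nabla^iV|\le C\rho^{-i}$ for $i\le J$. For $i\ge2$ and smooth $u$, integration by parts in $w$ has no boundary term and gives
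\[
\int a_iu=-\int a_{i-1}\operatorname{div}_w(Vu).
\]
Apply this $j$ times, starting from $u=\K_{R'}(z-\cdot)$. As $R'\le\rho$, we obtain
\[
|\bar a|\le CR'^{-j}\,E*|a_{k-j}|,\qquad E(z)=R'^{-D}(1+|z|/R')^{-D-1}.
\]
We have $\|E*\mu\|_1\le C$. Summing over dyadic shells gives $\|E*\mu\|_\infty\le CR'^{\,d-1-D}=CR'^{-q}$. Together with \eqref{eq:ak}, this proves \eqref{eq:abar}. By \eqref{eq:sup}, it follows that
\begin{equation}
\Big|\int a_k\Xi\Big|\le L^{Ck}\mathsf b. \label{eq:size}
\end{equation}

\paragraph{Large noise: variance of a block.}
Write $\sd$ for standard deviation. For fixed $u$,
\begin{equation}
\sd\Big(\int u\,d\hat\Delta\Big)\le\frac{C\sigma\|u\|_2}{\sqrt n},\qquad\E\hat\Delta_r(z)^2\le C\sigma_r^2,\qquad\E\{P_\ell\hat\Delta(z)\}^2\le C\sigma^2, \label{eq:lin}
\end{equation}
where $\hat\Delta_r$ is the estimate of $\Delta_r$. For independent unbiased estimates $\hat U_i$ of functions $U_i$, we use
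\begin{equation}
\prod_i\hat U_i-\prod_iU_i=\sum_i\Big(\prod_{i'<i}U_{i'}\Big)(\hat U_i-U_i)\Big(\prod_{i'>i}\hat U_{i'}\Big). \label{eq:tele}
\end{equation}
The integral of each summand is bounded by conditioning on the later factors and then using their pointwise second moments.

We first show that, for $l\le2L$,
\begin{equation}
\sd\Big(\int u\,d\hat\Phi_l\Big)\le L^{Cl}\sigma^l\|u\|_2/\sqrt n. \label{eq:phi}
\end{equation}
Condition on $\hat\Delta^{(1)},\dots,\hat\Delta^{(l)}$. We have $|\Delta|\le C\sigma$, and $\E\,\mathrm{He}_i(Y)^2\le(Ci)^i$ for a unit-variance normal $Y$ with bounded mean. With \eqref{eq:lin}, this bounds the expected conditional variance by the square of the right side of \eqref{eq:phi}. The conditional mean is $\sum_i\binom li(-1)^i\int u\Delta^{l-i}\prod_{i'\le i}P_\ell\hat\Delta^{(i')}$. Its variance obeys the same bound by \eqref{eq:lin} and \eqref{eq:tele}. This proves \eqref{eq:phi}.

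A block with $R=\epsilon$ has $\mathsf b\le\theta_k$ and is not kept. Hence a kept block of the second form has $\ell>\epsilon$, and so $\sigma\le C\sigma_\ell$. Apply \eqref{eq:tele} to a kept block, taking $l=1$ for the first form. The error in the first factor contributes at most
\[
L^{Ck}\sigma^ln^{-1/2}\|\bar a\|_2\prod_{i>l}\sigma_{r_i}
\]
to the standard deviation. For the error in a later factor $\Delta_{r_i}$, use \eqref{eq:sig} and $R\le r_i$ to bound the first factor by $C^lR^s\ell^{s(l-1)}\le C^l\sigma_{r_i}\sigma_\ell^{l-1}$. Every remaining factor has pointwise root mean square at most $C\sigma_{r_{i'}}$. With \eqref{eq:abar}, we conclude that
\begin{equation}
\sd\Big(\int a_k\hat\Xi\Big)\le L^{Ck}\mathsf v,\qquad\mathsf v\equiv\sigma(nR^q)^{-1/2}R^{-j}\epsilon^{-(k-1-j)}\prod_{i=2}^k\sigma_{r_i}. \label{eq:var}
\end{equation}

\paragraph{Large noise: kept blocks have $\mathsf v\le\theta_k$.}
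For $k=1$ this follows from \eqref{eq:par}.

Suppose $1\le j=k-1<J$. Let $r$ be the geometric mean of $r_2,\dots,r_k$. Then $r\ge R$ and $nr^D\ge1$, so
\[
\mathsf b=R^s(r^s/R)^j>\epsilon^s,\qquad\mathsf v=\sigma(nR^q)^{-1/2}\{\sigma R^{-1}\max(1,nr^D)^{-1/2}\}^j.
\]
Regard these as functions of $(R,r)$. Decrease $r$ until $\mathsf b=\epsilon^s$ or $r=R$. In the latter case, decrease both together until $\mathsf b=\epsilon^s$. This does not decrease $\mathsf v$. It ends at a pair with $\epsilon\le R\le r$, which is critical for $\epsilon^s$. At that pair, $(\mathsf b/\mathsf v)^2$ is the left side of \eqref{eq:critical} with $T=n$, and this is at least one by \eqref{eq:par}. Hence $\mathsf v\le\epsilon^s=\theta_k$.

Suppose $j=J$. With $\vartheta=2s/(2s+D)$, we have $(r^s)^{1-\vartheta}\sigma_r^\vartheta=\rho^s$ for every $r$. Thus
\[
\mathsf b^{1-\vartheta}\mathsf v^\vartheta=(\rho^s/\epsilon)^{k-1-J}M(R),\qquad M(R)=R^{s(1-\vartheta)}\{\sigma(nR^q)^{-1/2}\}^\vartheta(\rho^s/R)^J.
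\]
The function $M$ is a constant times a power of $R$, so its maximum on $[\epsilon,\rho]$ is at an endpoint. By \eqref{eq:par}, $M(\epsilon)\le\epsilon^s$ and $M(\rho)\le\rho^{(s-1)J}\le\rho^{s^2}\le\epsilon^s$. So $\mathsf b^{1-\vartheta}\mathsf v^\vartheta\le\theta_k$, and $\mathsf b>\theta_k$ implies $\mathsf v\le\theta_k$.

Finally, use \eqref{eq:size} for discarded blocks and \eqref{eq:var} for kept blocks. For large $A$, the root mean squared error of \eqref{eq:large} is at most
\[
C\epsilon^s+\sum_{k=1}^{2L}L^{Ck}\theta_k\le C\epsilon^s+\epsilon^s\sum_{k\ge1}L^{Ck-A\max\{k-1-J,0\}}\le L^{C(J+2)}\epsilon^s\le\xi/16 .
\]

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}
\paragraph{Common setup.}
Take $f\equiv0$. Write $w=(u,w_d)$ and $v=w_d-(1-\alpha'+2\xi)$. The function $g=v$ has $\Theta\equiv\alpha'-2\xi$. We use $g=v+e$, where $\|e\|_{C^s}$ is bounded in terms of $s,m,d$ and $\|e\|_\infty=o(1)$. Then $\|\nabla e\|_\infty=o(1)$, so $g$ belongs to our class. For each $(x,u)$ it has one root $v^*(x,u)$, and $\Theta(x)=\alpha'-2\xi-\int v^*du$.

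Let $\phi$ be smooth and even, with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For a cube $Q$, let $Q/2$ be the concentric cube of half the side. Let $\phi_Q$ be the rescaled tensor product of $\phi$ that is supported in $Q$ and equals one on $Q/2$. Let $\psi_Q$ be a rescaled fixed smooth function with the same two properties and with integral zero.

Given $r'\le r$, pack $[0,1]^{d-1}$ with $N=\lfloor1/r\rfloor^{d-1}$ cubes $Q$ of side $r$. Pack $\X$ with \emph{coarse} cubes $I$ of side $r$, and pack each $I/2$ in the same way with \emph{fine} cubes $I'$ of side $r'/2$. For $m=0$ there is one cube of each kind and $\phi_I=\phi_{I'}=1$. Fix the constant $c_0$ so that $c_0\sum_Q\int\phi_{Q/2}\to3$. In every construction, $\xi^C\le r'\le r\le\xi^c$.

We specify a null prior under which $\sup_x\Theta\le\alpha'-\xi$ with probability $1-o(1)$. For each $I'$ we specify an alternative prior under which $\sup_x\Theta>\alpha'$ with probability $1-o(1)$.

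Consider a correct algorithm with $T$ trials. By averaging over $I'$ and Markov's inequality, there is a pair $I'\subset I$ with the following property. Under the null, with probability at least $0.9$, at most $n_1=CTr^m$ trials fall in $I\setminus I'$ and at most $n_2=CTr'^m$ fall in $I'$. Stop the run before either cap is exceeded. The stopped run reports no solution with probability at least $2/3-0.1-o(1)$ under the null, and at most $1/3+o(1)$ under the alternative. Hence its two laws satisfy
\begin{equation}
\text{total variation distance}\ \ge1/5. \label{eq:tv}
\end{equation}
We draw the environments for these two kinds of trials in advance, as lists of lengths $n_1$ and $n_2$.

\paragraph{The exponents $\gamma_0$, $\gamma_j$ and $\gamma_\infty$: construction.}
Assume $\sigma>0$. We use the following parameters, with $r'=R$ and $\lambda=r^s/(4j+4)$ in every case.
\begin{description}
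\item[Case 1:] $j=0$, $R=r=\xi^{1/s}$ and $\varphi\equiv1$.
\item[Case 2:] $a<1/s$, $1\le j<s$, $(R,r)$ is a critical pair, and $\varphi(t)=(-t)^j/j!$.
\item[Case 3:] $a<1/s$, $j=2L$, $R=r^s=(4j+4)\xi^{1/s}$, and $\varphi(t)=\cos\{\pi(t+j)/2\}$.
\end{description}
For each $(I,Q)$, take $j$ independent fair signs, with sum $S_{I,Q}$ and product $\zeta_{I,Q}$. For $j=0$ these are $0$ and $1$. In every case,
\begin{equation}
\E[\zeta_{I,Q}\,\varphi(-S_{I,Q})]=1. \label{eq:parity}
\end{equation}
In Case 2 this follows by expanding $S^j$, and in Case 3 we have $\varphi(-S)=\zeta$. For further signs $\eta_{I',Q}$, define
\begin{equation}
e=\sum_{I,Q}\phi_I(x)\,\lambda S_{I,Q}\psi_Q(u)\phi(v/r)+\sum_{I',Q}\phi_{I'}(x)\,c_0\xi\eta_{I',Q}\phi_{Q/2}(u)\phi(v/R)\varphi(v/\lambda). \label{eq:e}
\end{equation}
We call the first sum the displacement and the second the ripple. The displacement has height $O(r^s)$ at scale $r$. The ripple has height $O(R^s)$ at scale $R$ in Cases 1 and 2, and height $O(\lambda^s)$ at scale $\lambda$ in Case 3. Hence $\|e\|_{C^s}\le C$.

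Under the null, all signs are independent and fair. Under the alternative for $I'\subset I$, we instead set $\eta_{I',Q}=\zeta_{I,Q}$ for all $Q$.

The displacement alone does not change $\Theta$, because $\int\psi_Q=0$. For $x\in I'$ and $u\in Q/2$, the root is
\[
v^*=-\lambda S_{I,Q}-c_0\xi\,\phi_{I'}(x)\eta_{I',Q}\phi_{Q/2}(u)\{\varphi(-S_{I,Q})+o(1)\}.
\]
This is exact in Case 1. In the other cases it holds because $\xi/\lambda\to0$, $(j+1)\lambda\le R/4$, and $|\varphi|,|\varphi'|\le C$ on $[-j-1,j+1]$. Thus, for $x\in I'$,
\[
\Theta(x)=\alpha'-2\xi+3\xi\,\phi_{I'}(x)\frac1N\sum_Q\eta_{I',Q}\varphi(-S_{I,Q})+o(\xi).
\]
Hoeffding's inequality, a union bound and \eqref{eq:parity} show that the priors have the required properties.

\paragraph{The exponents $\gamma_0$, $\gamma_j$ and $\gamma_\infty$: information.}
We pass to a more informative experiment. Reveal all signs except those defining $S_{I,Q}$ and $\eta_{I',Q}$ for the selected pair. At every point of both lists, reveal the coefficient of $\phi_I(x)$ in the displacement, with $\mathcal N(0,\sigma^2/2)$ noise. At every point of the second list, also reveal the coefficient of $\phi_{I'}(x)$ in the ripple, with independent $\mathcal N(0,\sigma^2/2)$ noise. The stopped run can be simulated from these data by taking linear combinations and adding noise.

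Given the lists, different $Q$ are independent. The sufficient statistics for $Q$ are
\[
Y_1\sim\mathcal N(\sqrt{\Lambda_1}S,1),\quad Y_2\sim\mathcal N(\sqrt{\Lambda_2}\eta,1),\qquad\Lambda_1\le\frac{C\lambda^2N_1}{\sigma^2},\quad\Lambda_2\le\frac{CR^{2s}N_2}{\sigma^2}.
\]
Here $N_1$ counts the points of both lists with $u\in Q$ and $|v|\le r$. Similarly, $N_2$ counts those of the second list with $u\in Q$ and $|v|\le R$.

The alternative prior has density $1+\zeta\eta$ with respect to the null. So the likelihood ratio is $1+m_1m_2$, where $m_1=\E_0[\zeta\mid Y_1]$ and $m_2=\E_0[\eta\mid Y_2]$, and $\E_0$ is the null expectation. The Kullback--Leibler (KL) divergence is at most the chi-squared divergence, which is $\E_0m_1^2\,\E_0m_2^2$.

A fair sign observed as $Y\sim\mathcal N(\pm\sqrt\Lambda,1)$ has posterior mean $\tanh(\sqrt\Lambda Y)$. Its second moment is at most $\min\{1,\Lambda+\Lambda^2\}\le2\Lambda$. Hence $\E_0m_2^2\le2\Lambda_2$. For $j\ge1$, $Y_1$ is distributed as a sum of $j$ separate observations, one for each sign, with signal-to-noise ratio $j\Lambda_1$. Jensen's inequality therefore gives
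\begin{equation}
\E_0m_1^2\le(2j\Lambda_1)^j, \label{eq:m1}
\end{equation}
where the right side is one for $j=0$.

A binomial variable $X$ satisfies $\E[X\omega(X)]\le\E X\,\E\omega(X+1)$ for nondecreasing $\omega\ge0$. Conditioning on one point counted by $N_2$ and iterating this inequality gives
\[
\E[N_2N_1^j]\le\E N_2\,\E(1+N_1)^j\le\E N_2\,(1+j+\E N_1)^j .
\]
Moreover, $\E N_1\le CTr^D$ and $N\,\E N_2\le CTR^q$. Summing over $Q$ and using $\lambda=r^s/(4j+4)$, we obtain
\begin{equation}
\mathrm{KL}\le C\,\frac{TR^{2s+q}}{\sigma^2}\Big\{C\,\frac{r^{2s}}{\sigma^2}\max(1,Tr^D)\Big\}^j, \label{eq:kl}
\end{equation}
with $C$ independent of $j$. By \eqref{eq:tv} and Pinsker's inequality, the right side is bounded below by a constant.

Case 1 now gives $T\ge c\xi^{-\gamma_0}$ for every finite $a$. Case 2 gives $T\ge cT_j(R,r)$. In Case 3, $r^s/\sigma\to0$. If $T\le c\sigma^2r^{-(2s+D)}$, the expression in braces is at most $Cc$, while the prefactor is at most a fixed power of $1/\xi$. Since $j=2L$, the bound \eqref{eq:kl} tends to zero for small $c$. Hence $T>c\sigma^2r^{-(2s+D)}\ge L^{-C}\xi^{-\gamma_\infty}$. With Lemma \ref{lem:lp}, this proves the lower bound for $a<1/s$.

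\paragraph{The exponent $\gamma_*$: construction.}
It suffices to take $\sigma=0$, since an algorithm can add noise. We let fine random variation of $g$ play the role of noise. Put
\[
r=\xi^{\gamma_*/D},\qquad r'=\xi^{1/s},\qquad R=4\max\{r',r^s\},\qquad\lambda=r^s/L .
\]
Since $\gamma_*/D<1/s$, we have $R=o(r)$. Let $W(y)=\sum_\nu2^{-|\nu|}G_\nu y^\nu$ on $[-1,1]^d$, where $\nu$ ranges over multi-indices and the $G_\nu$ are independent standard normal variables. Take independent copies $W_{I,Q}$. With $u_Q$ the center of $Q$, the null is
\[
e=\sum_{I,Q}\phi_I(x)\phi_Q(u)\phi(v/r)\,\lambda W_{I,Q}\Big(\frac{u-u_Q}r,\frac vr\Big).
\]
The alternative for $I'$ adds $c_0\xi\,\phi_{I'}(x)\sum_Q\phi_{Q/2}(u)\phi(v/R)$, which has bounded $C^s$ norm.

The $C^{\lceil s\rceil}$ norm of $W$ has Gaussian tails. With probability $1-o(1)$, all copies therefore have norm at most $L$, and then $\|e\|_{C^s}\le C$. Condition on this event in this paragraph only. Under the null, the contributions of different $Q$ to $\Theta(x)$ remain independent. They are bounded by $Cr^s/N$ and are Lipschitz in $\phi_I(x)$ with the same constant. They are also symmetric, because replacing $W(y',y_d)$ by $-W(y',-y_d)$ changes the sign of the root. Hoeffding's inequality on a grid of values of $\phi_I(x)$ gives, with probability $1-o(1)$,
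\[
\sup_x|\Theta(x)-(\alpha'-2\xi)|\le Lr^{s+(d-1)/2}+o(\xi)=o(\xi).
\]
The last step uses $(\gamma_*/D)\{s+(d-1)/2\}>1$. For the two entries of $\gamma_*$, this inequality reduces to $2s(s-1)+m(d-1)>0$ and $q(d-1)>0$, respectively. The roots under both priors lie in $|v|\le R/2$. So the alternative raises $\Theta$ at the center of $I'$ by $(3+o(1))\xi$, as required.

\paragraph{The exponent $\gamma_*$: information.}
Suppose $T\le cL^{-2}r^{-D}$. With probability $1-o(1)$, all points in the lists are at least $\xi^C$ apart. Call this event $\mathcal S$ and condition on the lists.

Let $y_1,\dots,y_k$ be the rescaled list points in a box $\{u\in Q,|v|\le r\}$. The polynomial
\[
\prod_{t'\ne t}\frac{\langle y-y_{t'},y_t-y_{t'}\rangle}{|y_t-y_{t'}|^2}=\sum_\nu l_\nu y^\nu
\]
equals one at $y_t$ and zero at the other points. It satisfies $\sum_\nu2^{|\nu|}|l_\nu|\le\prod_{t'\ne t}(C/|y_t-y_{t'}|)$. For any $b\in\mathbb R^k$ we have $b_t=\sum_\nu l_\nu\sum_{t'}b_{t'}y_{t'}^\nu$, so the Cauchy--Schwarz inequality gives
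\[
b_t^2\le\operatorname{Var}\Big(\sum_{t'}b_{t'}W(y_{t'})\Big)\prod_{t'\ne t}\frac C{|y_t-y_{t'}|^2}.
\]
Divide by the product, average over $t$, and use $k\le2^{k-1}$. It follows that the covariance matrix of $(W(y_t))_t$ dominates $\operatorname{diag}(\tau_t^2)$, where $\tau_t^{-2}=\prod_{t'\ne t}(C/|y_t-y_{t'}|^2)$. We can thus write $(W(y_t))_t$ as a vector of independent $\mathcal N(0,\tau_t^2)$ variables plus an independent Gaussian vector. Reveal the latter in every box, together with the fields in all other coarse cubes.

Wherever the alternative differs from the null, all cutoffs multiplying $W_{I,Q}$ equal one. The difference is at most $c_0\xi$, and it occurs only at points of the second list with $|v|\le R$. By the chain rule, for any adaptive choice of designs, the conditional KL divergence is at most $C(\xi/\lambda)^2\sum_t\tau_t^{-2}$, summed over these points in the boxes. Since $d\ge2$,
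\[
\E[\tau_t^{-2}\one_{\mathcal S}\mid w_t]\le\Big(1+Cr^d\int_{\xi^C\le|y|\le C}|y|^{-2}dy\Big)^{n_1+n_2}\le e^{CLTr^D}\le2.
\]
Therefore
\[
\E[\mathrm{KL}\,\one_{\mathcal S}]\le Cn_2R\,\xi^2/\lambda^2\le Cc\,r^{-D}\xi^{2+m/s}\max\{r^{-s},\ \xi^{1/s}r^{-2s}\}\le Cc,
\]
by the definition of $\gamma_*$. For small $c$, Pinsker's inequality contradicts \eqref{eq:tv}. Hence $T>cL^{-2}\xi^{-\gamma_*}$, which completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Corollary \ref{cor}}
(i) For $a\ge1/s$, we have $\gamma_0\le(2s+m-1)/s$ and $\gamma_*\le D(2s+m)/\{s(s+D)\}$. Both bounds are below $2+m/s$. Both are also below $D/s^2$ when $D>s(2s+m-1)$. For $a<1/s$, we have $\gamma_\infty>D/s^2$.

(ii) Take $s$ a large integer and $d=s(4j+1)$. The second entry of $\gamma_i$ is uniquely maximized at $i=j$. There it equals $(2s+1)/\{s-2j^2/(4j+1)\}$, which exceeds $\gamma_0$ and tends to $2$ as $s\to\infty$. The first entry of $\gamma_j$ tends to $(4j^2+3j+2)/(j+1)^2>2$, and $\gamma_\infty\to0$.

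(iii) We have $\gamma_\infty>\gamma_0$ if and only if $d>2s^2-s$. We have $\gamma_j>\gamma_0$ if and only if
\[
s(2s+d)>(2s+1)\{2s-1+j(s-1)\}\quad\text{and}\quad d>s(2j+1).
\]
These conditions are weakest at $j=1$, where they read $d>\max\{4s-1-2/s,\ 3s\}$. The claim follows because $2s^2-s\le4s-1-2/s\le3s$ for $1<s\le2$, and both inequalities reverse for $s\ge2$.

\subsection{Proof of Theorem \ref{thm:rough}}
For the upper bound, compute the pilot with $\rho^s=c\xi$. This takes at most $CL\xi^{-(2+D/s-2a)}$ trials. Then average $\tilde f(x,w)$ and $\one[\tilde g(x,w)>0]$ over $CL\xi^{-2}$ further draws of $w$. By Lemmas \ref{lem:geo}(i) and \ref{lem:pilot} and Hoeffding's inequality, the averages are within $\xi/8$ of $F$ and $\Theta$ on the grid, with probability $1-o(1)$. Lemma \ref{lem:geo}(i) also shows that $\Theta$ is Lipschitz. So the rule of Section \ref{sec:rule}, applied to these averages, is correct.

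For the lower bound $c\xi^{-2}$, fix $g=w_d-(1-\alpha)$. Take two densities that are constant on each side of its zero set and give $\Theta=\alpha\pm2\xi$. Their KL divergence per trial is $O(\xi^2)$.

For the other lower bound, we use Section \ref{app:lower} and move the ripple from $g$ into the density. Set $j=2L$, $\lambda=4c_0\xi$, $r^s=(4j+4)\lambda$ and $r'=r$, and take $\varphi$ as in Case 3. Let $e$ be the displacement in \eqref{eq:e}. For signs $\eta_Q$, let
\[
p^\dagger(w)=1-\frac14\sum_Q\eta_Q\phi_{Q/2}(u)\,\varphi'(v/\lambda)\,\one[|v|\le j\lambda].
\]
Since $\varphi(\pm j)=1$, this is a density, and its values lie in $[1/2,3/2]$. For $x\in I$, integration in $v$ gives
\[
\Theta(x)=\alpha-2\xi+\frac{3\xi}N\sum_Q\eta_Q\{\varphi(-\phi_I(x)S_{I,Q})-1\}+o(\xi).
\]
Outside the coarse cubes, the same formula holds with $\phi_I(x)=0$. Under the null, the $\eta_Q$ are independent fair signs. Under the alternative for $I$, we set $\eta_Q=\zeta_{I,Q}$. The average over $Q$ is $CL$-Lipschitz in $\phi_I(x)$. Hoeffding's inequality on a grid therefore shows that the priors have the required properties, and \eqref{eq:tv} holds.

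Reveal all $\eta_Q$, which have the same law under both priors. Given these signs, the lists also have the same law. The earlier likelihood calculation applies with $m_2=\eta_Q$, and \eqref{eq:m1} gives
\[
\mathrm{KL}\le N\Big\{C\,\frac{r^{2s}}{\sigma^2}\max(1,Tr^D)\Big\}^{2L}.
\]
Since $a<1$, we have $r^s/\sigma\to0$. As in Case 3, it follows that $T\ge c\sigma^2r^{-(2s+D)}\ge L^{-C}\xi^{-(2+D/s-2a)}$.

\end{document}
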